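# A FAST DIRECT SOLVER FOR TWO-PARAMETER LINEAR SYSTEMS AND REGULARIZED TOTAL LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regularized least squares, one generalized singular value decomposition serves all right hand sides and all regularization parameters. Regularized total least squares (RTLS) leads to linear systems with two parameters, to which this decomposition does not apply. We prove that in exact arithmetic a single reduction nevertheless suffices. For arbitrary $n\times n$ matrices $X_0,X_1$, a randomized algorithm, which succeeds with probability one, computes a table of $O(n^2\log n)$ numbers in $O(n^\omega)$ operations. Here $\omega>2$ is any feasible exponent of matrix multiplication. With this table every nonsingular system $(\lambda I-X_0-\theta X_1)x=v$ is solved in $O(n^2\log n)$ operations. No assumption on definiteness, conditioning or multiplicities is needed, and the result extends to polynomial dependence on $\theta$. After one reduction of the system matrix and the regularization matrix, the RTLS objective can be minimized globally for any right hand side and any constraint bound. The expected cost is nearly linear in the size of the data and polylogarithmic in the accuracy and the scaling of the constraint.

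**Key words.** Total least squares, regularization, parameterized linear systems, block Krylov spaces, arithmetic complexity.

**AMS subject classifications.** 15A22, 65F05, 65F22, 68W30.

## 1. Introduction.

Suppose that both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, $m\ge n\ge2$, in an ill-conditioned system $Ax\approx b$ come from measurements. A standard model is then the regularized total least squares (RTLS) problem

$$\phi(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\min!\quad\text{subject to }\|Lx\|\le\delta, \tag{1.1}$$

where $\delta>0$ and $L$ has $n$ columns and at most $n$ rows. Golub, Hansen and O'Leary [9] showed that a solution with active constraint satisfies

$$(A^TA+\theta L^TL-\lambda I)x=A^Tb \tag{1.2}$$

with two multipliers $\theta$ and $\lambda$, which depend on $b$ and $\delta$.

Systems with one parameter are well understood. After a generalized singular value decomposition or a Hessenberg reduction [15], computed once in $O(n^3)$ operations, each of them costs $O(n^2)$. This does not carry over to (1.2). Three symmetric matrices have about $3n^2/2$ free entries and a congruence has only $n^2$, so in general they cannot be made narrowly banded at the same time.

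Accordingly, RTLS solvers either factorize repeatedly or iterate. Sima, Van Huffel and Golub [19] solve a sequence of quadratic eigenproblems. Beck, Ben-Tal and Teboulle [2] find an $\varepsilon$-optimal solution in $O(n^3\log(1/\varepsilon))$ operations per problem. Renaut and Guo [17] use the Rayleigh quotient iteration on a sequence of linear eigenproblems. Lampe and Voss [14] identified the LU factorizations in that iteration as a main drawback, and replaced them by the Nonlinear Arnoldi method with reuse of the search space. They observed a cost of $O(n^2)$ on test problems, without a worst case bound. Projection methods for parameterized problems have since been developed further, e.g., in [5, 20]. Their efficiency depends on how well the solutions are approximated by a small subspace. The gap-free guarantees in [22] for related quadratically constrained problems grow like $\varepsilon^{-1/2}$.

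In this paper we show that the second parameter costs at most a logarithmic factor. Let $X(\theta)=X_0+\theta X_1$ be an arbitrary $n\times n$ pencil. In exact arithmetic, one randomized reduction with the asymptotic cost of a single LU factorization yields a table of $O(n^2\log n)$ numbers. With probability one, this table solves

$$(\lambda I-X(\theta))x=v \tag{1.3}$$

in $O(n^2\log n)$ operations, for all $v$ and all $(\lambda,\theta)$ at which the matrix is nonsingular (Theorem 3.1). At the same cost it applies any polynomial in $X(\theta)$ of degree at most $n$ to a vector. It also returns the whole bivariate rational function $u^T(\lambda I-X(\theta))^{-1}v$ for given $u$ and $v$. Linear combinations of any three matrices are covered as well (Corollary 3.4).

The reduction builds on work in computer algebra. Kaltofen and Villard [12] used block moments $F^TX^jE$ to compute characteristic polynomials over rings with an exponent of about $2.7$. Villard [21] recently reached $O(n^\omega)$ by passing through levels on which the block size decreases while the number of moments grows. His algorithm also yields $\det(\lambda I-X(\theta))$ for a special pencil, and he names polynomial matrices with a cyclic constant term as future work. Our Algorithm 1 follows his scheme of levels, extended to arbitrary matrix polynomials. Recursions that trade a dimension against a degree also underlie the inversion of univariate polynomial matrices [11] and the composition of power series [13].

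The main new step is Algorithm 2. Computing the recurrences of the moments at the requested $\theta$ would be as expensive as a factorization, and we show that they are never needed there. We write the solution of (1.3) as a sum of polynomials in the matrices $X(\xi)$, applied to $v$, where $\xi$ runs through fixed interpolation nodes. Recurrences stored at the nodes halve the degrees, at the price of twice as many starting vectors. Once the degrees are halved, half of the nodes can be discarded. Apart from Fourier transforms, each such step costs $O(n^2)$, and after $O(\log n)$ steps the solution is explicit.

Section 2 studies the moments of a single matrix. Section 3 contains the solver, and Section 4 applies it to (1.1), including the case of multiple eigenvalues pointed out in [14].

Throughout we count exact arithmetic operations, comparisons and random draws, and in Section 4 also square roots. Roots of unity are available for the fast Fourier transform (FFT). We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; the classical value $\omega=3$ is allowed. The superscript $T$ denotes transposition without conjugation. No claim is made about rounding errors.

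## 2. Block moments of a single matrix.

Let $X\in\mathbb C^{n\times n}$ and $E,F\in\mathbb C^{n\times s}$, where $s\le n$, and let $k$ be an integer with $sk\ge n$. We set

$$K_E:=[E,XE,\dots,X^{k-1}E],\qquad K_F:=[F,X^TF,\dots,(X^T)^{k-1}F],$$

$$H_j:=F^TX^jE,\qquad \mathcal H:=K_F^TK_E=(H_{i+j})_{i,j=0}^{k-1}.$$

A vector polynomial $p=\sum_jp_jt^j\in\mathbb C[t]^s$ represents the vector

$$\langle p\rangle:=\sum_jX^jEp_j\in\mathbb C^n.$$

Clearly $\langle fp\rangle=f(X)\langle p\rangle$ for every scalar polynomial $f$.

Let $\pi_1,\dots,\pi_n$ be the monic invariant factors of $X$, ordered such that $\pi_{j+1}$ divides $\pi_j$. Some of them may equal $1$. Put $\nu_s(X):=\sum_{j\le s}\deg\pi_j$.

The $j$th invariant factor of the restriction of $X$ to an invariant subspace divides $\pi_j$; see [8, Chapter 4]. If the subspace is generated by $s$ vectors, at most $s$ of its invariant factors differ from $1$. Its dimension is therefore at most $\nu_s(X)$. In particular $\operatorname{rank}\mathcal H\le\nu_s(X)$.

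DEFINITION 2.1. *The pair $(E,F)$ is $k$-admissible for $X$ if $\operatorname{rank}\mathcal H=\nu_s(X)$.*

The existence of such pairs is known from systems theory and from the analysis of block Krylov methods; cf. [12, 18]. We include a short proof.

LEMMA 2.2. *If $sk\ge n$, then every $X$ has a $k$-admissible pair.*

*Proof.* Let $\nu=\nu_s(X)$. After a similarity transformation, $X=\operatorname{diag}(Y,Y')$, where $Y$ is the direct sum of the companion matrices of $\pi_1,\dots,\pi_s$. Thus $\mathbb C^\nu$ has a basis consisting of $s$ chains

$$w_i,\ Yw_i,\ \dots,\ Y^{n_i-1}w_i,\qquad i=1,\dots,s,$$

where empty chains are permitted.

Suppose that $n_i\ge n_j+2$. Let $\mathcal U$ be the hyperplane spanned by all basis vectors except $Y^{n_i-1}w_i$. Replace $w_j$ by $w_j'=w_j+\alpha Y^{n_i-n_j-1}w_i$. The first $n_j$ vectors of the $j$th chain change only by multiples of $Y^rw_i$ with $r\le n_i-2$. Hence, together with the shortened $i$th chain and the remaining chains, they still span $\mathcal U$. The vector

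$$Y^{n_j}w_j'=Y^{n_j}w_j+\alpha Y^{n_i-1}w_i$$

lies outside $\mathcal U$ for all but one $\alpha$. We thus obtain a basis of chains in which $n_i,n_j$ are replaced by $n_i-1,n_j+1$.

Each such step decreases $\sum n_i^2$, so finally all lengths are at most $\lceil\nu/s\rceil\le k$. Hence there is $E'\in\mathbb C^{\nu\times s}$ such that $[E',\dots,Y^{k-1}E']$ has rank $\nu$. Since $Y^T$ is similar to $Y$, there is a corresponding $F'$ for $Y^T$. Pad $E'$ and $F'$ with zero rows. Then $\mathcal H$ is a surjection onto $\mathbb C^\nu$ followed by an injection, and has rank $\nu$. ☐

LEMMA 2.3. *Let $(E,F)$ be $k$-admissible, and let $\mathcal V$ be the range of $K_E$. Then:*

(i) *$\mathcal V$ is invariant under $X$. For $w\in\mathcal V$ the system $\mathcal Hp=K_F^Tw$ is solvable, and every solution satisfies $K_Ep=w$.*

(ii) *There are monic $s\times s$ matrix polynomials $R=\sum R_jt^j$ and $S=\sum S_jt^j$ of degree $k$ with*

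$$\sum_{j=0}^kX^jER_j=0,\qquad\sum_{j=0}^kS_jF^TX^j=0. \tag{2.1}$$

*They are obtained by solving consistent systems with $\mathcal H$ and $\mathcal H^T$, each with $s$ right hand sides formed from $H_k,\dots,H_{2k-1}$.*

(iii) *The $(1,1)$ entry $q$ of $R$ is monic of degree $k$, and $q(X)v\in\mathcal V$ for every $v\in\mathbb C^n$.*

*Proof.* (i): We have $\dim\mathcal V\ge\operatorname{rank}\mathcal H=\nu_s(X)$. The invariant subspace generated by the columns of $E$ contains $\mathcal V$ and has dimension at most $\nu_s(X)$, so it equals $\mathcal V$. Thus $\mathcal H=K_F^TK_E$ and $K_E$ have the same rank, and hence the same null space. The assertion follows.

(ii): Apply (i) to the columns of $-X^kE$. The blocks of $K_F^TX^kE$ are $H_k,\dots,H_{2k-1}$, and the blocks of a solution are $R_0,\dots,R_{k-1}$. The pair $(F,E)$ is $k$-admissible for $X^T$, with Hankel matrix $\mathcal H^T$, and gives $S^T$ in the same way.

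(iii): Since $\dim\mathcal V=\nu_s(X)$, the first $s$ invariant factors of $X|_{\mathcal V}$ are exactly $\pi_1,\dots,\pi_s$, and any others equal $1$. The kernel of $p\mapsto\langle p\rangle$ is a submodule of $\mathbb C[t]^s$ with quotient isomorphic to $\mathcal V$. A basis matrix of this kernel therefore has the Smith form $\operatorname{diag}(\pi_s,\dots,\pi_1)$. Consequently $\pi_s$ divides every entry of every element of the kernel. The columns of $R$ are such elements, so $\pi_s$ divides $q$.

Both $\pi_s(X)$ and $\pi_s(X|_{\mathcal V})$ have rank $\sum_{j\le s}(\deg\pi_j-\deg\pi_s)$. Hence $\pi_s(X)\mathbb C^n=\pi_s(X)\mathcal V\subset\mathcal V$. ☐

EXAMPLE 2.4. In periodic deconvolution $A$ and $L$ are circulant. For $n\ge3$ the matrix $A^TA+\theta L^TL$ then has an eigenspace of dimension at least two for every $\theta$. With $s=1$ no choice of $E$ or $\theta$ gives $\mathcal V=\mathbb C^n$. Part (iii) of Lemma 2.3 covers such problems without a separate treatment.

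The next theorem supplies all the work that the solver does at a node. It uses only the moments, and not $X$ itself.

THEOREM 2.5. *Let $(E,F)$ be $k$-admissible. From $H_0,\dots,H_{2k-1}$ one can compute, in $O(s^\omega k\log^2(2k))$ operations, the moments $H_j$ for $j<4k$ and a table of $O(s^2k)$ numbers. With this table each of the following tasks takes $O(s^2k+sk\log(2k))$ operations. Here $v\in\mathbb C^n$ is arbitrary, $a_j:=F^TX^jv$, and $q$ is as in Lemma 2.3.*

(a) *From $a_0,\dots,a_{k-1}$ compute $a_k,\dots,a_{2k-1}$.*

(b) *From $a_0,\dots,a_{2k-1}$ compute $z\in\mathbb C[t]^s$ of degree less than $k$ with $\langle z\rangle=q(X)v$.*

(c) *From $z$, and from $f\in\mathbb C[t]$ and $p\in\mathbb C[t]^s$ of degree less than $2k$, compute $\tilde f$ and $\tilde p$ of degree less than $k$ with*

$$\tilde f(X)v+\langle\tilde p\rangle=f(X)v+\langle p\rangle.$$

*For fixed $z$, task* (c) *is a fixed sequence of linear operations on the coefficients of $f$ and $p$.*

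*Proof.* We use two standard facts about matrix polynomials of order $O(s)$ and degree $O(k)$; cf. [6, Chapters 8 and 9]. A product, or a power series inverse to $O(k)$ terms, costs $O(s^\omega k\log(2k))$. If the Fourier transform of the matrix is stored, its product with a vector polynomial of degree $O(k)$ costs $O(s^2k+sk\log(2k))$.

*Consistent Hankel systems.* Consider $\mathcal Hp=g$, where $p$ and $g$ have blocks $p_j,g_j\in\mathbb C^s$. Put

$$h(t)=\sum_{j=0}^{2k-2}H_jt^{j+1},\qquad\hat p(t)=\sum_{j<k}p_jt^{k-1-j},\qquad g(t)=\sum_{j<k}g_jt^j.$$

For $0\le i<k$ the coefficient of $t^{k+i}$ in $h\hat p$ is the $i$th block of $\mathcal Hp$. Define

$$\mathcal A:=\{y\in\mathbb C[t]^{2s}:\ [h,\,-I]\,y\equiv0\bmod t^{2k}\},\qquad y_0:=\begin{bmatrix}0\\-t^kg(t)\end{bmatrix}.$$

Then $\mathcal Hp=g$ holds if and only if $\hat p$ is the upper half of an element of $y_0+\mathcal A$ of degree less than $k$.

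By the approximant basis algorithm of Beckermann and Labahn [3], in the form of Giorgi, Jeannerod and Villard [7] (see also [10]), a column reduced basis $P\in\mathbb C[t]^{2s\times2s}$ of $\mathcal A$ can be computed in $O(s^\omega k\log^2(2k))$ operations, for every $h$. Its column degrees $\beta_j$ are at most $2k$. Column reducedness means that

$$P(t)^{-1}=\operatorname{diag}(t^{-\beta_j})\,W(1/t)$$

with a power series $W$. Let $\lfloor\cdot\rfloor$ denote the polynomial part, and set

$$\rho(y):=y-P\lfloor P^{-1}y\rfloor.$$

The map $\rho$ is constant on each coset of $\mathcal A$ and takes its value in that coset. The $j$th component of $P^{-1}y$ has degree at most $\deg y-\beta_j$, so $\deg\rho(y)\le\deg y$. Thus $\rho(y_0)$ has minimal degree in $y_0+\mathcal A$. If the system is consistent, $\rho(y_0)$ therefore yields a solution.

Only the first $2k$ terms of $W$ affect $\rho(y_0)$. Once $P$ and these terms are stored, a solution takes two polynomial matrix-vector products. For $s$ right hand sides these become matrix-matrix products. Doing the same for $\mathcal H^T$, we obtain $R$, $S$ and $q$ within the stated cost.

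(a): Let $\hat S(t)=t^kS(1/t)$, so that $\hat S(0)=I$, and let $a(t)=\sum_{j\ge0}a_jt^j$. By (2.1) the product $\hat Sa$ is a polynomial of degree less than $k$. Hence

$$a=\hat S^{-1}\,(\hat Sa\bmod t^k),$$

and the right hand side involves only $a_0,\dots,a_{k-1}$. We store $\hat S$ and $\hat S^{-1}\bmod t^{4k}$. Applied to all columns of $E$ at once, the same formula gives $H_j$ for $j<4k$.

(b): The blocks of $K_F^Tq(X)v$ are $\sum_{j=0}^kq_ja_{i+j}$, $i<k$, and are found by $s$ scalar convolutions. By Lemma 2.3 (i) and (iii), the Hankel system with this right hand side is consistent, and any solution gives the coefficients of $z$.

(c): Divide by the monic polynomials $q$ and $R$:

$$f=f_1q+\tilde f,\qquad p+f_1z=R\,u+\tilde p,\qquad\deg\tilde f,\ \deg\tilde p<k.$$

With the series inverses of the reversals of $q$ and $R$ stored, each division takes two products. By (2.1) we have $\langle Ru\rangle=0$, and therefore

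$$f(X)v+\langle p\rangle=\tilde f(X)v+\langle p+f_1z\rangle=\tilde f(X)v+\langle\tilde p\rangle.$$

For fixed $z$ all these steps are linear in $(f,p)$. ☐

## 3. The direct solver.

It takes no additional effort to let $X$ depend polynomially on $\theta$. The reduction uses a number $\eta$ and two matrices $E,F\in\mathbb C^{n\times n}$, which will be chosen at random.

THEOREM 3.1. *Let $X(\theta)$ be any complex $n\times n$ matrix polynomial of degree at most $d$, where $n\ge2$ and $d\ge1$. There is a nonzero polynomial $\Delta(\eta,E,F)$ of degree $O(n^3d^2)$, depending on $X$, with the following property.*

*If $\Delta(\eta,E,F)\ne0$, then*

$$O(n^\omega d+n^2d\log^3(nd))$$

*exact operations suffice to compute $\chi(\lambda,\theta):=\det(\lambda I-X(\theta))$ and a table of $O(n^2d\log n)$ numbers. With this table each of the following takes $O(n^2d\log(nd))$ exact operations:*

(i) *given $\theta\in\mathbb C$, $v\in\mathbb C^n$ and a polynomial $f$ of degree at most $n$, compute $f(X(\theta))v$;*

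(ii) *given $\lambda,\theta\in\mathbb C$ and $v\in\mathbb C^n$, compute $\operatorname{adj}(\lambda I-X(\theta))v$, and solve* (1.3) *if its matrix is nonsingular;*

(iii) *given $u,v\in\mathbb C^n$, compute all coefficients of the bivariate polynomial $u^T\operatorname{adj}(\lambda I-X(\theta))v$.*

*For $d=1$ the reduction costs $O(n^\omega)$, and each task costs $O(n^2\log n)$.*

If $\eta$ and the entries of $E,F$ are independent standard normal variables, then $\Delta\ne0$ with probability one. If they are drawn independently and uniformly from $\{1,\dots,r\}$, the Schwartz–Zippel lemma bounds the probability of failure by $O(n^3d^2/r)$. A successful table is correct for all later inputs simultaneously.

The proof occupies Sections 3.1 and 3.2. By increasing $d$ we may assume that it is a power of two. For a power of two $r$ and $\eta\ne0$ let

$$\Theta_r:=\{\xi\in\mathbb C:\ \xi^r=\eta^r\},\qquad \ell_{r,\xi}(\theta):=\frac1r\sum_{j<r}(\theta/\xi)^j.$$

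Then $\Theta_r\subset\Theta_{2r}$, and every polynomial $G$ of degree less than $r$ satisfies

$$G(\theta)=\sum_{\xi\in\Theta_r}\ell_{r,\xi}(\theta)\,G(\xi). \tag{3.1}$$

Let $T_r$ be the $2r\times r$ matrix with entries $\ell_{r,\xi}(\xi')$, $\xi'\in\Theta_{2r}$, $\xi\in\Theta_r$. It maps the values of such a $G$ on $\Theta_r$ to its values on $\Theta_{2r}$. Both $T_r$ and $T_r^T$ are applied by two FFTs in $O(r\log(2r))$ operations.

Let $\bar n$ be the least power of two with $\bar n\ge n$. The *levels* are $k=1,2,4,\dots,\bar n$. On level $k$ we use the matrices $E_k,F_k$ formed by the first $s_k:=\lceil n/k\rceil$ columns of $E,F$. Note that $n\le ks_k\le3n$, $s_1=n$ and $s_{\bar n}=1$. We write

$$H_j^{(k)}(\theta):=F_k^TX(\theta)^jE_k,\qquad\langle p\rangle_{k,\xi}:=\sum_jX(\xi)^jE_kp_j.$$

### 3.1. Reduction.

Let $\chi=\prod_j\chi_j^{\,j}$ be the squarefree decomposition of $\chi$, with $\chi_j\in\mathbb C[\lambda,\theta]$ monic in $\lambda$, and let $\mu:=\prod_j\chi_j$.

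LEMMA 3.2. *There is a nonzero polynomial $\Delta$ of degree $O(n^3d^2)$ such that $\Delta(\eta,E,F)\ne0$ implies $\eta\ne0$ and the following:*

(i) *$(E_k,F_k)$ is $k$-admissible for $X(\xi)$ for every level $k$ and every $\xi\in\Theta_{4kd}$;*

(ii) *$\mu(\cdot,\xi)$ is squarefree for every $\xi\in\Theta_{4\bar nd}$.*

*Proof.* Fix $k$, and let $\nu$ be the maximum of $\nu_{s_k}(X(\theta))$ over $\theta\in\mathbb C$. By Lemma 2.2 some minor of order $\nu$ of $(H^{(k)}_{i+j}(\theta))_{i,j<k}$ is a nonzero polynomial $\Delta_k(\theta,E,F)$. Its degree is at most $2nkd$. Wherever it does not vanish, the rank of the Hankel matrix is at least $\nu\ge\nu_{s_k}(X(\theta))$, so the pair is admissible.

The discriminant $\Delta_0(\theta)$ of $\mu$ with respect to $\lambda$ is nonzero and has degree at most $2n^2d$. Hence

$$\Delta:=\eta\prod_{\zeta^{4\bar nd}=1}\Delta_0(\eta\zeta)\ \prod_k\ \prod_{\zeta^{4kd}=1}\Delta_k(\eta\zeta,E,F)$$

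has the required properties. ☐

From now on we assume $\Delta(\eta,E,F)\ne0$.

---

**Algorithm 1** Reduction

**Require:** $X(\theta)$, $\eta$, $E$, $F$

1. Compute $H_0^{(1)}(\xi)$ and $H_1^{(1)}(\xi)$ for $\xi\in\Theta_{4d}$.
2. **for** $k=1,2,4,\dots,\bar n$ **do**
3. &emsp;For each $\xi\in\Theta_{4kd}$ apply Theorem 2.5 to $H_j^{(k)}(\xi)$, $j<2k$. Store its table as $\mathcal T(k,\xi)$, and obtain $H_j^{(k)}(\xi)$ for $j<4k$.
4. &emsp;If $k<\bar n$, keep the leading $s_{2k}\times s_{2k}$ blocks of these moments, and extend them to $\Theta_{8kd}$ by $T_{4kd}$.
5. **end for**
6. Compute $\chi$ as in the proof of Lemma 3.3.

---

LEMMA 3.3. *Algorithm 1 computes the tables $\mathcal T(k,\xi)$ and the polynomial $\chi$ within the bounds on cost and storage in Theorem 3.1.*

*Proof.* Suppose that on entering level $k$ we know $H_j^{(k)}(\xi)$ for $j<2k$ and $\xi\in\Theta_{4kd}$. Step 3 is justified by Lemma 3.2 (i). For $j<4k$ the polynomial $H_j^{(2k)}(\theta)$ is the leading block of $H_j^{(k)}(\theta)$ and has degree at most $jd<4kd$. So step 4 yields its exact values on $\Theta_{8kd}$, which is the hypothesis for level $2k$.

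Step 1 costs $O(n^\omega d+n^2d\log(2d))$. On level $k$, step 3 costs

$$4kd\cdot O(s_k^\omega k\log^2(2k))=O\big(n^\omega d\,k^{2-\omega}\log^2(2k)\big).$$

Since $\omega>2$ and $k$ runs through powers of two, the sum over all levels is $O(n^\omega d)$. Step 4 costs $O(n^2d\log(nd))$ per level. The tables of one level hold $O(kd\cdot s_k^2k)=O(n^2d)$ numbers.

It remains to find $\chi$. On the last level the moments are scalars. At a node $\xi$ the minimal polynomial of their sequence divides that of $X(\xi)$. Its degree is at least the rank of the Hankel matrix, which is $\nu_1(X(\xi))$, so the two polynomials agree. The fast Euclidean algorithm computes this polynomial from $2n$ moments, and then its squarefree part, in $O(n\log^2n)$ operations [6, Chapters 11, 12 and 14].

By Lemma 3.2 (ii) the squarefree part is $\mu(\cdot,\xi)$. Since $\deg_\theta\mu\le nd$, interpolation gives $\mu$.

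Next we compute the characteristic polynomial $\chi(\cdot,\eta)$ of the constant matrix $X(\eta)$, which takes $O(n^\omega)$ operations [16, Theorem 1.1]. Because $\mu(\cdot,\eta)$ is squarefree, the squarefree decomposition of $\chi(\cdot,\eta)$ yields the pairwise coprime polynomials $\chi_j(\cdot,\eta)$.

The factorization $\mu(\cdot,\eta)=\prod_j\chi_j(\cdot,\eta)$ has a unique lift to a factorization of $\mu$ into monic factors modulo $(\theta-\eta)^{nd+1}$. This lift consists of the $\chi_j$, whose degrees in $\theta$ are at most $nd$. Multifactor Hensel lifting computes it in $O(n^2d\log^3(nd))$ operations [6, Section 15.5]. A product tree gives $\chi=\prod_j\chi_j^{\,j}$ within the same bound. ☐

### 3.2. Solution by two sweeps.

We solve a problem more general than Theorem 3.1 (i). Given $v$ and polynomials $f_\xi$ of degree less than $2\bar n$, one for each $\xi\in\Theta_{2\bar nd}$, we compute

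$$w:=\sum_{\xi\in\Theta_{2\bar nd}}f_\xi(X(\xi))\,v. \tag{3.2}$$

The first sweep relates $v$ to the Krylov spaces at the nodes of every level. The second sweep uses these relations to reduce the degrees and the number of nodes in (3.2). The letters (a), (b), (c) refer to Theorem 2.5, applied with the table $\mathcal T(k,\xi)$.

---

**Algorithm 2** Two sweeps

**Require:** the tables of Algorithm 1, $v$, and the polynomials $f_\xi$

1. Set $a_0(\xi)=F^Tv$ for $\xi\in\Theta_d$.
2. **for** $k=1,2,4,\dots,\bar n$ **do**
3. &emsp;Extend $a_0,\dots,a_{k-1}$ from $\Theta_{kd}$ to $\Theta_{2kd}$ by $T_{kd}$.
4. &emsp;For each $\xi\in\Theta_{2kd}$ compute $a_k(\xi),\dots,a_{2k-1}(\xi)$ by (a), and then $z_{k,\xi}$ by (b).
5. &emsp;If $k<\bar n$, keep the first $s_{2k}$ components of each $a_j(\xi)$.
6. **end for**
7. Set $p_\xi=0$ for $\xi\in\Theta_{2\bar nd}$.
8. **for** $k=\bar n,\bar n/2,\dots,1$ **do**
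9. &emsp;For each $\xi\in\Theta_{2kd}$ reduce $(f_\xi,p_\xi)$ to $(\tilde f_\xi,\tilde p_\xi)$ by (c), using $z_{k,\xi}$.
10. &emsp;Using $T_{kd}^T$, set $(f_\xi,p_\xi)=\sum_{\xi'\in\Theta_{2kd}}\ell_{kd,\xi}(\xi')\,(\tilde f_{\xi'},\tilde p_{\xi'})$ for $\xi\in\Theta_{kd}$.
11. &emsp;If $k>1$, pad each $p_\xi$ with zeros to $s_{k/2}$ components.
12. **end for**
13. Return $\big(\sum_{\xi\in\Theta_d}f_\xi\big)v+E\sum_{\xi\in\Theta_d}p_\xi$.

---

*Proof of Theorem 3.1.* The assertions about the reduction are Lemmas 3.2 and 3.3. We show that Algorithm 2 returns $w$ in $O(n^2d\log(nd))$ operations, and then deduce (i)–(iii).

*First sweep.* On entering level $k$ we have

$$a_j(\xi)=F_k^TX(\xi)^jv\qquad(j<k,\ \xi\in\Theta_{kd}). \tag{3.3}$$

This holds for $k=1$. The right hand side is a polynomial in $\xi$ of degree less than $kd$, so step 3 extends (3.3) to $\Theta_{2kd}$. Step 4 extends it to $j<2k$ and provides the polynomial $z_{k,\xi}$ required by (c). After step 5 we have (3.3) with $2k$ in place of $k$.

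*Second sweep.* On entering level $k$ we have

$$w=\sum_{\xi\in\Theta_{2kd}}\Big(f_\xi(X(\xi))v+\langle p_\xi\rangle_{k,\xi}\Big),\qquad\deg f_\xi,\ \deg p_\xi<2k. \tag{3.4}$$

For $k=\bar n$ this is (3.2). Step 9 preserves every summand and lowers the degrees below $k$. For $j<k$ the polynomial $X(\theta)^j$ has degree less than $kd$. Hence (3.1) gives

$$X(\xi')^j=\sum_{\xi\in\Theta_{kd}}\ell_{kd,\xi}(\xi')\,X(\xi)^j\qquad(j<k,\ \xi'\in\Theta_{2kd}).$$

Neither $v$ nor $E_k$ depends on the node. Substituting this identity and exchanging the sums therefore shows that after step 10

$$w=\sum_{\xi\in\Theta_{kd}}\Big(f_\xi(X(\xi))v+\langle p_\xi\rangle_{k,\xi}\Big),\qquad\deg f_\xi,\ \deg p_\xi<k.$$

For $k>1$ the matrix $E_k$ consists of the leading columns of $E_{k/2}$, so step 11 establishes (3.4) on level $k/2$. For $k=1$ all polynomials are now constants and $E_1=E$. Thus step 13 returns $w$.

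*Cost.* On level $k$ there are $O(kd)$ calls of (a), (b), (c), and $O(s_kk)$ applications of $T_{kd}$ or its transpose. Together they cost

$$O\big(kd\,(s_k^2k+s_kk\log(2k))+s_kk\cdot kd\log(2kd)\big)=O\big(n^2d+nkd\log(2kd)\big).$$

There are $O(\log n)$ levels, and $\sum_kk<4n$. The total, including steps 1 and 13, is $O(n^2d\log(nd))$.

(i): Choose $f_\xi=\ell_{2\bar nd,\xi}(\theta)f$, where the weights come from one FFT. The polynomial $f(X(\cdot))$ has degree at most $nd<2\bar nd$, so $w=f(X(\theta))v$ by (3.1).

(ii): Evaluate $\chi(\cdot,\theta)$ in $O(n^2d)$ operations, and apply (i) to the polynomial

$$f(t)=\frac{\chi(\lambda,\theta)-\chi(t,\theta)}{\lambda-t}.$$

By the Cayley–Hamilton theorem, $f(X(\theta))=\operatorname{adj}(\lambda I-X(\theta))$. If $\chi(\lambda,\theta)\ne0$, division by this number solves (1.3).

(iii): Run the first sweep for $v$. The second sweep is then a fixed sequence of linear operations which maps the coefficients of the $f_\xi$ to $w$. The matrix of this map has the columns $X(\xi)^jv$.

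Transposing each operation and reversing their order applies the transposed matrix. The cost is the same up to a constant factor and a term linear in the number of inputs and outputs. This is the transposition principle [4, Theorem 13.20]. Applied to $u$, it yields $u^TX(\xi)^jv$ for all $j<2\bar n$ and $\xi\in\Theta_{2\bar nd}$.

FFTs now give the polynomials $u^TX(\theta)^jv$ for $j<n$. Finally, $u^T\operatorname{adj}(\lambda I-X(\theta))v$ is the polynomial part, with respect to $\lambda$, of

$$\chi(\lambda,\theta)\sum_{j<n}u^TX(\theta)^jv\;\lambda^{-j-1}.$$

This is one bivariate product, which costs $O(n^2d\log(nd))$. ☐

COROLLARY 3.4. *Let $C_1,C_2,C_3\in\mathbb C^{n\times n}$ have a nonsingular linear combination. After a randomized reduction with $O(n^\omega)$ exact operations, which succeeds with probability one, every nonsingular system*

$$(\alpha_1C_1+\alpha_2C_2+\alpha_3C_3)x=v$$

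*can be solved in $O(n^2\log n)$ operations. The determinant of its matrix costs $O(n^2)$.*

*Proof.* A combination $C$ with independent normal coefficients is almost surely nonsingular and has a nonzero coefficient of $C_1$. Every combination can then be written as $\lambda C-\alpha C_2-\theta C_3$. Compute $C^{-1}$ and $\det C$. If $\alpha\ne0$, scale to $\alpha=1$ and use the table of $X(\theta)=C^{-1}(C_2+\theta C_3)$. If $\alpha=0$, use the table of $X(\theta)=\theta C^{-1}C_3$. ☐

The corollary applies to Tikhonov regularization with two penalty terms and to Gaussian likelihoods with three variance components. It also covers the linear systems arising from any nonlinear eigenproblem with three coefficient matrices, such as $\lambda I-A_0-e^{-\lambda}A_1$.

REMARK 3.5. There is little room for improvement in Theorem 3.1. Task (i) includes the product $X(\theta)v$. If the $(d+1)n^2$ coefficients of $X$ are algebraically independent, a straight-line program for this product needs that many constants, whatever preprocessing is done. It therefore has $\Omega(n^2d)$ operations. The reduction yields the determinant of an arbitrary matrix, a problem with the same exponent as matrix multiplication [4, Chapter 16].

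## 4. Regularized total least squares.

We apply Theorem 3.1 to $X(\theta)=A^TA+\theta L^TL$, which depends neither on $b$ nor on $\delta$. Let $\phi_*$ be the infimum in (1.1), and put

$$\tau:=\|[A,b]\|_F^2,\qquad\kappa:=1+\|L\|_F^2/\delta^2.$$

THEOREM 4.1. *For arbitrary $A$ and $L$ as in* (1.1)*, a randomized reduction with $O(mn^2)$ exact operations yields, with probability one, a table of $O(n^2\log n)$ numbers with the following property. For every $b\in\mathbb R^m$, $\delta>0$ and $\varepsilon\in(0,1/2]$, a vector $x$ with*

$$\|Lx\|\le\delta,\qquad\phi(x)\le\phi_*+\varepsilon\tau$$

*can be computed from $A$, $L$ and the table in an expected number of*

$$O\Big(mn+n\log n\,\Big(n+\log\frac1\varepsilon\Big)\log\frac\kappa\varepsilon\Big)$$

*exact operations. The infimum need not be attained, and a minimizer need not be unique.*

*Proof.* The cost of the reduction follows from Theorem 3.1, since $m\ge n$. We may assume $\tau>0$. As in [14, 17] let

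$$M:=[A,b]^T[A,b],\qquad N:=\begin{bmatrix}L^TL&0\\0&-\delta^2\end{bmatrix},\qquad B(\theta):=M+\theta N,$$

and let $\psi(\theta):=\lambda_{\min}(B(\theta))$. Then $\|M\|\le\tau$ and $\|N\|\le\kappa\delta^2$. For $\theta\ge0$ we have

$$\psi(\theta)\le\phi_*,\qquad-\theta\delta^2\le\psi(\theta)\le\tau-\theta\delta^2. \tag{4.1}$$

The upper bounds follow from the Rayleigh quotients at $(x^T,-1)^T$ with $x$ feasible, and at the unit vector $e_{n+1}$. The lower bound holds because $M$ and $N+\delta^2I$ are positive semidefinite. Put $\gamma:=\varepsilon\tau/8$ and $\bar\theta:=2\tau/\delta^2$.

*Step 1: the characteristic polynomial.* Compute $c=A^Tb$. By Theorem 3.1 (iii), all coefficients of

$$\det(\lambda I-B(\theta))=(\lambda-b^Tb+\theta\delta^2)\,\chi(\lambda,\theta)-c^T\operatorname{adj}(\lambda I-X(\theta))\,c \tag{4.2}$$

are obtained in $O(n^2\log n)$ further operations.

*Step 2: an approximate eigenvector.* Given $\theta\in[0,\bar\theta]$, we compute a unit vector $y$ with

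$$y^TB(\theta)y\le\psi(\theta)+\gamma. \tag{4.3}$$

Substitute $\theta$ into (4.2), at cost $O(n^2)$. As $B(\theta)$ is symmetric, $\lambda<\psi(\theta)$ holds if and only if all coefficients of $t\mapsto\det(B(\theta)-\lambda I+tI)$ are positive. This test is one Taylor shift, which costs $O(n\log n)$ [1].

Let $\sigma:=\gamma/(4(n+1))$. By (4.1) we have $\psi(\theta)\in[-2\tau,\tau]$. Hence $O(\log(n/\varepsilon))$ bisection steps give a number $\lambda$ with $\sigma\le\psi(\theta)-\lambda\le2\sigma$.

Draw $z\in\{-1,1\}^{n+1}$ uniformly and solve $(B(\theta)-\lambda I)y=z$. The matrix is positive definite, so block elimination reduces this to two systems with $X(\theta)-\lambda I$. They cost $O(n^2\log n)$. Accept $y$ if $y^Tz\le\gamma\|y\|^2$, and otherwise draw again. An accepted vector has Rayleigh quotient at most $\lambda+\gamma$, and satisfies (4.3) after normalization.

To bound the number of draws, let $u$ be a unit eigenvector for $\psi(\theta)$. The variable $(u^Tz)^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, $|u^Tz|\ge1/2$ with probability at least $3/16$. In that event $\|y\|\ge1/(4\sigma)$, and

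$$\frac{y^Tz}{\|y\|^2}\le\frac{\|z\|}{\|y\|}\le4\sigma\sqrt{n+1}\le\gamma.$$

Thus Step 2 has expected cost $O(n\log n\,(n+\log(1/\varepsilon)))$.

*Step 3: enclosing the multiplier.* We construct a unit vector $y$ with

$$y^TNy\le0,\qquad y^TMy\le\phi_*+4\gamma. \tag{4.4}$$

Let $y_1$ be the result of Step 2 for $\theta_1=0$. If $y_1^TNy_1\le0$, then $y_1$ satisfies (4.4) by (4.1) and (4.3).

Otherwise let $y_2$ be the result for $\theta_2=\bar\theta$. Then $y_2^TB(\bar\theta)y_2\le-\tau+\gamma<0$, so $y_2^TNy_2<0$. Bisect $[\theta_1,\theta_2]$, calling Step 2 at each midpoint and maintaining

$$y_1^TNy_1>0\ge y_2^TNy_2.$$

No monotonicity is needed for this. After $O(\log(\kappa/\varepsilon))$ steps we have $(\theta_2-\theta_1)\kappa\delta^2\le\gamma/2$.

The matrix $C:=B(\theta_1)-\psi(\theta_1)I$ is positive semidefinite. Both $B$ and $\psi$ have Lipschitz constant at most $\|N\|$, so (4.3) gives $y_1^TCy_1\le\gamma$ and $y_2^TCy_2\le2\gamma$.

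Choose the sign of $y_2$ such that $y_1^Ty_2\ge0$. An equation of degree at most two yields $\alpha\in[0,1]$ for which $y=(1-\alpha)y_1+\alpha y_2$ satisfies $y^TNy=0$. We have $\|y\|^2\ge1/2$, and $y^TCy\le2\gamma$ by convexity. Therefore

$$\frac{y^TMy}{\|y\|^2}=\frac{y^TB(\theta_1)y}{\|y\|^2}\le\psi(\theta_1)+4\gamma\le\phi_*+4\gamma,$$

and normalization gives (4.4).

*Step 4: scaling.* If the last component of $y$ vanishes, replace $y$ by $y+(\varepsilon/8)e_{n+1}$. This preserves $y^TNy\le0$ and raises the Rayleigh quotient of $M$ by at most $3\varepsilon\tau/8=3\gamma$. Now scale $y$ to $(x^T,-1)^T$. Then $\|Lx\|\le\delta$ and $\phi(x)\le\phi_*+7\gamma\le\phi_*+\varepsilon\tau$. Adding the costs of the four steps gives the stated bound. ☐

REMARK 4.2. The quantity $y^TNy$ in Step 3 plays the role of the function $g$ of Renaut and Guo [17]. Lampe and Voss showed that $g$ may jump across zero at a multiple eigenvalue, and that a solution is then a combination of two eigenvectors [14, Remark 2.7]. Step 3 uses an approximate version of their construction, so a jump does not have to be detected.

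## 5. Conclusions.

In exact arithmetic, a family of linear systems spanned by three matrices can be reduced once, by a randomized algorithm with the asymptotic cost of one LU factorization. Afterwards every nonsingular member is solved in $O(n^2\log n)$ operations. For RTLS this reduction takes the place that the generalized singular value decomposition has in regularized least squares. After the reduction, the quadratic cost observed in [14] holds up to logarithmic factors for all data, apart from forming $A^Tb$.

The algorithm works with moments in the monomial basis, which are usually ill-conditioned, and we have neither tested nor analyzed it in floating point arithmetic. We leave open whether a backward stable method can attain the same bounds on reduction, storage and solution together, and whether the factor $\log n$ can be removed.
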